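# Blind Scale-Equivariant Imaging: Only Gaussian Textures Can Hide a Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale invariance makes it possible to learn an image model from bandlimited measurements when the blur is known. We determine when this remains possible if the blur, the image distribution and the noise spectrum are all unknown. We consider finite-variance image distributions without spectral lines that are invariant to translations, rotations and scalings, and we prove a dichotomy. Either the distribution is a mixture of stationary Gaussian fields, and a kernel cannot be told from its mirror image, or the law of the noisy measurements identifies every compactly supported kernel up to a shift. In the second case it also identifies the noise spectrum and the supervised estimator. No independence, sparsity or higher moments are assumed. The proof yields a self-supervised loss, comparing two scales, whose only zeros are the true kernel and its shifts. For ergodic distributions, its minimizer is strongly consistent from a single image.

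## I. Introduction

Many imaging systems record a scene $z$ as

$$y[k]=(b*h*z)(k)+\varepsilon[k],\qquad k\in\mathbb Z^2,\tag{1}$$

where $b$ is a known bandlimiting filter, $h$ is a blur kernel and $\varepsilon$ is noise. Scanvic, Davies, Abry and Tachella [1] showed that, when the filters are known, a scale-invariant set of scenes can be identified from its noiseless measurements up to any resolution. They left the blind problem open.

A blurry image can always be explained as a sharp picture of a blurry scene. Scale invariance excludes this explanation, but its effect on second-order statistics does not identify the kernel. A power spectrum says nothing about the phase of $\hat h$, and with unknown coloured noise it does not determine $|\hat h|$ either. Classical blind deconvolution obtains the missing information by assuming that the input has independent samples. We show that symmetry can replace independence. Our contributions are as follows:

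1. We characterize the invariant image distributions for which blind identification is possible. The only exceptions are Gaussian textures (Theorems 1 and 2).
2. We prove the rigidity theorem behind this result. Apart from those exceptions, shifts are the only ratios of blur filters that preserve the distribution, even up to additive Gaussian noise (Theorem 3).
3. We give a blind self-supervised loss with no spurious global minimizer, and prove its consistency (Theorem 4).

## II. Related work

*a) Equivariant imaging.* Learning from measurements through group invariance was introduced in [2]. The identification theorems for compact groups [3] and for scalings [1] assume a known operator.

*b) Statistical blind deconvolution.* Under mild conditions, a filter driven by an i.i.d. non-Gaussian sequence is identifiable up to gain and delay [4]–[6]. Dependent inputs have been treated under other structural assumptions, such as a finite alphabet [7]. Our images need not be linear transforms of independent variables.

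*c) Cross-scale methods.* Michaeli and Irani [8] estimate a kernel by matching patches across scales, and [9], [10] do so by matching distributions. Our loss uses their principle, for which we know of no earlier general identification theorem. Power-law spectra are used in [11] to estimate $|\hat h|$. Exact kernel recovery is known from two views of the same scene at different zooms [12], [13]. Given the clean distribution and the noise level, [14, Prop. 3.1] identifies a linear operator up to an orthogonal map in whitened coordinates. For convolutions, that ambiguity includes the whole Fourier phase. We remove it without clean images or a known noise level.

*d) Gaussian rigidity.* Theorem 3 is in the spirit of the Foiaş–Strătilă theorem [15], where ergodicity and a spectral condition force Gaussianity. Our proof draws on three existing ideas: the use of complex zeros in deconvolution [16], [17], the derivation of Stein's identity from a continuous symmetry [18], and the van der Corput method for ergodic averages [19].

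## III. Learning from images with an unknown blur

Noisy measurements can fill the whole measurement space, so we identify distributions rather than sets. We describe a random image by its filter responses: $Z(f)$ is the output at the origin of the filter with transfer function $f$. With $e_x(\xi)=e^{2\pi i x\cdot\xi}$, the output at position $x$ is $Z(e_xf)$.

For $c>0$ and $0<\alpha<4$, let $\mathcal F$ be the complex space $L^2(\mathbb R^2,c|\xi|^{-\alpha}d\xi)$, with norm $\|\cdot\|$. Let $\mathcal F_{\mathbb R}$ consist of its Hermitian elements, $f(-\xi)=\overline{f(\xi)}$. Scalings act isometrically by $\Sigma_sf=s^{1-\alpha/2}f(s\,\cdot)$. Spatial averages are written

$$\langle F(x)\rangle_x=\lim_{L\to\infty}\frac1{\pi L^2}\int_{|x|\le L}F(x)\,dx,$$

with convergence in $L^1$ for random variables.

**Definition 1 (Image model).** An image model is a complex-linear map $Z:\mathcal F\to L^2(\Omega)$ such that, for every $f\in\mathcal F_{\mathbb R}$:

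- **(A1)** $Z(f)$ is real and centered, with variance $\|f\|^2$.
- **(A2)** $Z(e_xf)$, $Z(f\circ R)$ and $Z(\Sigma_sf)$ have the law of $Z(f)$, for all $x\in\mathbb R^2$, rotations $R$ and $s>0$.
- **(A3)** $\langle\,\mathbb E|C(e_xf,f)|\,\rangle_x=0$, where $C(f,g)=\langle Z(e_xf)Z(e_xg)\rangle_x$.

By linearity, the maps in (A2) preserve joint laws. By the mean ergodic theorem, $C(f,g)$ exists and equals $\mathbb E[Z(f)Z(g)\mid\mathcal I]$, where $\mathcal I$ is the σ-field of translation-invariant events. It is the covariance of an individual image. The model is *ergodic* if $\mathcal I$ is trivial.

A power law is the only spectrum compatible with the three invariances, and natural images have $\alpha\approx2$ [20]. Condition (A3) says that images contain no pure sinusoid. It holds automatically for ergodic models, by the Riemann–Lebesgue lemma. Only the distribution must be invariant, so individual images may have preferred directions.

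**Definition 2 (Gaussian texture).** The model is a Gaussian texture if

$$\mathbb E\,e^{iZ(f)}=\mathbb E\,e^{-C(f,f)/2},\qquad f\in\mathcal F_{\mathbb R}.$$

Such an image is stationary Gaussian noise with a possibly random power spectrum, as in models of micro-textures [21]. An ergodic model is a Gaussian texture exactly when it is Gaussian.

**Definition 3 (Kernels, noise and measurements).** A *kernel* is given by $\hat h(\xi)=e^{-t|\xi|^2}\hat\mu(\xi)$, where $t\ge0$ and $\mu$ is a compactly supported finite signed measure of mass one. It is *centered* if $\int u\,d\mu(u)=0$. A *noise* is a centered stationary Gaussian field on $\mathbb Z^2$, independent of $Z$, with bounded spectral density. The *measurements* are the pixel differences of (1):

$$\nabla_jy[k]=Z(e_kd_j\hat b\hat h)+\nabla_j\varepsilon[k],\qquad d_j(\xi)=e^{2\pi i\xi_j}-1,\quad j=1,2.$$

We use differences because mean brightness is undefined when $\alpha\ge2$. The kernels include isotropic Gaussian, box, defocus and motion blurs, and every finite array of taps with unit sum.

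The known filter $b$ is a real Schwartz function with $\hat b(0)=1$. We assume that, for some $0<\rho<1/2$,

$$\hat b(\xi)\neq0\ \text{ if }|\xi|\le\rho,\qquad \hat b(\xi)=0\ \text{ if }\operatorname{dist}(\xi,\mathbb Z^2\setminus\{0\})\le\rho.\tag{2}$$

Thus only the lowest frequencies must be free of aliasing. This holds whenever the bandwidth of $b$ is less than twice the Nyquist frequency.

We first record the obstruction to identification.

**Theorem 1.** *If $Z$ is a Gaussian texture, every kernel $h$ gives the same measurement law as its mirror image $h(-\,\cdot)$. If $Z$ is Gaussian, then for every pair $(h,\varepsilon)$ there is a pair $(h',\varepsilon')$ with the same measurement law in which $h'$ is not a shift of $h$.*

Our main result is that there is no other obstruction.

**Theorem 2.** *Suppose that $(Z,h,\varepsilon)$ and $(Z',h',\varepsilon')$ give the same measurement law. Then $(\alpha,c)=(\alpha',c')$, and $Z$ and $Z'$ have the same law. If $Z$ is not a Gaussian texture, then $h'$ is a shift of $h$, and $\varepsilon'$ has the law of $\varepsilon$.*

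In the latter case, once kernels are centered, the measurement law determines the joint law of $(Z,\nabla y)$. It therefore determines the supervised risk of every reconstruction function. It also determines the optimal estimator $\mathbb E[Z(f)\mid\nabla y]$, even for $f$ supported beyond the cut-off of $b$.

To remove the noise, we use the statistic

$$K(W)=e^{\mathbb E W^2/2}\,\mathbb E\,e^{iW},\qquad \Psi(f)=K(Z(f)).$$

Adding an independent centered Gaussian variable to $W$ leaves $K(W)$ unchanged. Theorem 2 then follows from a rigidity property of $\Psi$.

**Theorem 3.** *Let $m=e^{-t|\xi|^2}P/Q$, where $t\in\mathbb R$ and $P,Q$ are Fourier transforms of compactly supported finite signed measures of positive mass. Suppose that $\Psi(mf)=\Psi(f)$ for all $f\in\mathcal F_{\mathbb R}$ supported in some neighbourhood of $0$. If $Z$ is not a Gaussian texture, then $m=e_v$ for some $v\in\mathbb R^2$.*

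The proof uses the three invariances in turn. Scaling turns the single symmetry $m$ into a continuous family, which we continue to complex scales. Its residues are integer-valued infinitesimal symmetries. Rotations convert their jumps into finite combinations of shifts. Averaging these over translations shows that the law ignores Fourier phases. All proofs are in the appendix.

## IV. Proposed method

*a) Low-frequency responses.* Let $\mathcal D$ be the space of smooth Hermitian functions with compact support in $\{0<|\xi|<\rho\}$. For $f\in\mathcal D$, let $p$ be the $\mathbb Z^2$-periodization of $f/\hat b$. Define real, rapidly decreasing taps $a_j[l]$, and a response $Y(f)$, by

$$\sum_la_j[l]e_l=\frac{p\,\overline{d_j}}{|d_1|^2+|d_2|^2},\qquad Y(f)=\sum_{j,l}a_j[l]\,\nabla_jy[l].\tag{3}$$

By (2), $p\hat b=f$. Hence

$$Y(f)=Z(\hat hf)+G_f,\qquad K(Y(f))=\Psi(\hat hf),\tag{4}$$

where $G_f$ is centered Gaussian, independent of $Z$, with variance at most a constant times $\int|f|^2d\xi$.

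*b) Blind loss.* Given a candidate kernel $h'$ and exponent $\alpha'$, we filter two scales of the measurements, each by the candidate blur of the other scale. If the candidate is correct, the two total blurs agree. This is a distributional version of the cross-relation of [22].

Fix a sequence $(f_j)_{j\ge1}$ dense in $\mathcal D$ for the norm of $L^2(|\xi|^{-4}d\xi)$, and set

$$p_j(\xi)=\hat h'(\xi/2)f_j(\xi),\qquad q_j(\xi)=2^{1-\alpha'/2}\,\hat h'(2\xi)f_j(2\xi),$$

$$\mathcal L(h',\alpha')=\sum_{j\ge1}2^{-j}\min\big\{1,\,|K(Y(p_j))-K(Y(q_j))|\big\}.\tag{5}$$

*c) Empirical loss.* Suppose that $N$ independent measurement fields are observed on $\Lambda_n=\{-n,\dots,n\}^2$. Pad them with zeros and apply the taps (3) at every position of $\Lambda_n$. Replacing the two expectations in $K$ by averages over positions and images defines $\mathcal L_{n,N}$.

We minimize over the set $\Theta_M$ of pairs $(h',\alpha')$ with $\alpha'\in[0,4]$ and $h'$ centered, such that $t$, the support radius of $\mu$ and its total variation are at most $M$. This set is compact for locally uniform convergence of $\hat h'$.

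**Theorem 4.** *Suppose that $Z$ is not a Gaussian texture.*

1. *$\mathcal L(h',\alpha')=0$ if and only if $\alpha'=\alpha$ and $h'$ is a shift of $h$.*
2. *If $(h,\alpha)\in\Theta_M$, any measurable minimizer of $\mathcal L_{n,N}$ on $\Theta_M$ converges to $(h,\alpha)$ in probability as $n,N\to\infty$. If $Z$ is ergodic, convergence holds almost surely with $N=1$, as $n\to\infty$.*

## V. Examples

*a) Identifiable models.* Consider the random expansions of Mumford and Gidas [23],

$$z(u)=\sum_i\sigma_i\,r_i^{\alpha/2-1}\,w\big((u-u_i)/r_i\big).$$

Here $(u_i,r_i)$ is a Poisson process of intensity $r^{-3}du\,dr$, and the $\sigma_i$ are independent fair signs. Take $\hat w\ne0$ real, radial, smooth and supported in an annulus. The intensity is invariant under similarities, and Campbell's formula gives (A1). The field is ergodic as a factor of the Poisson process, and non-Gaussian because its Lévy measure is nonzero. One image therefore identifies any kernel up to a shift.

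*b) Scalings cannot be omitted.* Let $h_1,h_2$ be isotropic Gaussian kernels of different widths. With $z$ as above, $h_1*z$ and $h_2*z$ are ergodic, non-Gaussian and roto-translation invariant. Blurring the first by $h_2$ and the second by $h_1$ gives identical measurements.

*c) Rotations cannot be omitted.* Let $z(u)=A_1(u_1)A_2(u_2)$, where $A_1,A_2$ are independent stationary generalized Gaussian processes with spectrum $|\xi|^{-1/2}$. This field is stationary, ergodic, scale-invariant and non-Gaussian. A horizontal motion blur acts only on $A_1$, so it cannot be told from its mirror image. Rotations, which add no bandwidth when the kernel is known [1], thus play an essential part in the blind theorem.

## VI. Conclusion

For invariant image distributions without spectral lines, Gaussian textures are the only obstruction to blind identification. For every other such distribution, noisy measurements through one unknown blur determine the same optimal reconstruction as paired data, up to a shift.

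The results are asymptotic, and they assume exact invariance and a small alias-free band. We give no convergence rate or experiments. Since (5) sees only low frequencies, estimating fine details of the kernel from it may require much data.

## Appendix

Besides standard complex analysis and ergodic theorems, we use two results.

- **Titchmarsh's theorem** [24]. If two locally integrable functions on $\mathbb R$ have supports bounded below and their convolution vanishes, then one of them vanishes almost everywhere.
- **Łojasiewicz's theorem** [25, §2]. The zero set of a real-analytic function on a compact real-analytic manifold has finitely many connected components.

### A. Preliminary lemmas

Let $T_x$ be the measure-preserving action on functions of $Z$ defined by $T_xZ(f)=Z(e_xf)$. It is strongly continuous on $L^1$ and $L^2$. Write

$$B(f,g)=\mathbb E\,Z(f)Z(g)=c\int f(\xi)g(-\xi)|\xi|^{-\alpha}d\xi .$$

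A *phase* is a bounded, measurable, odd function $\vartheta:\mathbb R^2\to\mathbb R$.

If $\ell$ is a bounded linear functional on $\mathcal F$ and $g\in\mathcal F$, then $\psi\mapsto\ell(\psi g)$ is integration against an $L^1$ function that vanishes wherever $g$ does. In particular, $\ell(e_xg)\to0$ as $|x|\to\infty$.

**Lemma 1.** *Let $f,g\in\mathcal F$.*

*(a) For every phase $\vartheta$, $C(e^{i\vartheta}f,e^{i\vartheta}f)=C(f,f)$ and $C(f,i\vartheta f)=0$. The same holds for $B$.*

*(b) For every rotation $R\ne I$, $\langle Z(e_xg)Z(e_{Rx}f)\rangle_x=0$.*

*Proof.* (a) For $A\in\mathcal I$, both sides of

$$\mathbb E[1_AZ(\psi f)Z(g)]=\mathbb E[1_AZ(f)Z(\psi(-\,\cdot)g)]$$

integrate $\psi$ against $L^1$ functions. They agree for $\psi=e_x$ because $A$ is invariant, hence for all bounded $\psi$ by Fourier uniqueness. Thus $C(\psi f,g)=C(f,\psi(-\,\cdot)g)$. Take $\psi=e^{i\vartheta}$ and $\psi=i\vartheta$, and use the symmetry of $C$. Finally, $B=\mathbb EC$.

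(b) We may assume $f,g\in\mathcal F_{\mathbb R}$. Replacing $Z(g)$ by a bounded real function $U$ of $Z$ changes each average by at most $\|Z(g)-U\|_2\|f\|$ in $L^1$. It therefore suffices to treat $V_x=T_xU\cdot Z(e_{Rx}f)$, which is bounded in $L^2$. We have

$$\mathbb E\,V_{x+v}V_x=\mathbb E\big[U\,T_vU\cdot T_{(R-I)x}\big(Z(e_{Rv}f)Z(f)\big)\big].$$

The matrix $R-I$ is a nonzero multiple of a rotation, so the mean ergodic theorem gives

$$\gamma(v):=\langle\mathbb E\,V_{x+v}V_x\rangle_x=\mathbb E[U\,T_vU\,C(e_{Rv}f,f)].$$

By (A3), $\langle|\gamma(v)|\rangle_v=0$.

Fix $H>0$, and replace $V_x$ by the average of $V_{x+v}$ over $|v|\le H$. This changes the average over $|x|\le L$ by $O(H/L)$ in $L^2$. By Cauchy–Schwarz, the upper limit of its squared $L^2$ norm is at most the average of $\gamma(v-v')$ over $|v|,|v'|\le H$. That is at most four times the average of $|\gamma|$ over the disc of radius $2H$. Let $H\to\infty$. ∎

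For a bounded random variable $W$ and $\kappa\in\{0,1\}$, define on $\mathcal F_{\mathbb R}$

$$\Phi(f)=\mathbb E\,M_f,\qquad M_f=We^{iZ(f)+\kappa\|f\|^2/2}.$$

The choice $W=1$, $\kappa=1$ gives $\Psi$. Finite second moments allow two differentiations under the expectation. With $A_f(g)=iZ(g)+\kappa B(f,g)$,

$$D\Phi(f)[g]=\mathbb E[M_fA_f(g)],\qquad D^2\Phi(f)[g,g']=\mathbb E\big[M_f\big(A_f(g)A_f(g')+\kappa B(g,g')\big)\big].$$

These formulas extend complex-linearly to $g,g'\in\mathcal F$. The functional $D\Phi(f)$ is bounded and depends on $f$ continuously in norm.

**Lemma 2.** *Let $R_0=I,R_1,\dots,R_q$ be distinct rotations, and let $\psi_x=\sum_ja_je_{R_jx}$ with $a_0=1$. Let $a_*$ be the coefficient of $-I$, or $0$ if that rotation is absent. If $D\Phi(f)[\psi_xf]=0$ for all $x$ and all $f\in\mathcal F_{\mathbb R}$, then*

$$D\Phi(f)[g]=a_*\,\mathbb E\big[M_f\big(C(f,g)-\kappa B(f,g)\big)\big],\qquad f\in\mathcal F_{\mathbb R},\ g\in\mathcal F.\tag{6}$$

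*Proof.* Differentiating the hypothesis in a direction $g'\in\mathcal F_{\mathbb R}$ gives

$$D^2\Phi(f)[g',\psi_xf]+D\Phi(f)[\psi_xg']=0.$$

By linearity this holds for all $g'\in\mathcal F$. With $g'=e_{-x}g$, it reads

$$\sum_ja_j\Big(D^2\Phi(f)[e_{-x}g,e_{R_jx}f]+D\Phi(f)[e_{(R_j-I)x}g]\Big)=0.\tag{7}$$

As $|x|\to\infty$, the first-derivative terms tend to zero, except for $j=0$, which gives $D\Phi(f)[g]$. Also $B(f,e_{-x}g)$ and $B(f,e_{R_jx}f)$ tend to zero. The $j$th second derivative is therefore

$$\mathbb E\big[M_f\big(\kappa B(e_{-x}g,e_{R_jx}f)-Z(e_{-x}g)Z(e_{R_jx}f)\big)\big]+o(1).$$

If $R_j\ne-I$, its average over $x$ vanishes. Indeed $M_f$ is bounded, Lemma 1(b) applies to $-R_j$, and the $B$ term is the expectation of the product. If $R_j=-I$, its average is $\mathbb E[M_f(\kappa B(f,g)-C(f,g))]$. Averaging (7) gives (6). ∎

**Lemma 3.** *$Z$ is a Gaussian texture if and only if $Z(e^{i\vartheta}f)$ has the law of $Z(f)$ for every phase $\vartheta$ and every $f\in\mathcal F_{\mathbb R}$.*

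*Proof.* Necessity follows from Lemma 1(a). Conversely, suppose that the fields $Z(e^{i\vartheta}\,\cdot)$ and $Z$ have the same law. Fix $f_0\in\mathcal F_{\mathbb R}$. The variable $C_0=C(f_0,f_0)$ is a limit of spatial averages, and by Lemma 1(a) it takes the same value for both fields. Hence $(Z(e^{i\vartheta}f),C_0)$ has the law of $(Z(f),C_0)$.

Take $\kappa=0$ and let $W$ be any bounded function of $C_0$, so that $\Phi(e^{i\vartheta}f)=\Phi(f)$. Choose $\vartheta=\tau\sin(2\pi x\cdot\xi)$ and differentiate at $\tau=0$. This gives the hypothesis of Lemma 2 with $\psi_x=e_x-e_{-x}$ and $a_*=-1$. At $f=\tau f_0$ and $g=f_0$, equation (6) becomes

$$\mathbb E\big[W\big(iZ(f_0)+\tau C_0\big)e^{i\tau Z(f_0)}\big]=0.$$

The conditional characteristic function $\phi$ of $Z(f_0)$ given $C_0$ is almost surely continuously differentiable. It thus satisfies $\phi'(\tau)=-\tau C_0\phi(\tau)$, first for rational $\tau$ and then for all $\tau$. Hence $\phi(1)=e^{-C_0/2}$, and we take expectations. ∎

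### B. Proofs

**Proof of Theorem 1.** The mirror image has Fourier transform $\overline{\hat h}=e^{i\vartheta}\hat h$ almost everywhere, where $\vartheta$ equals $-2\arg\hat h$ on a half-plane and is extended oddly. Lemma 3 gives the first claim.

If $Z$ is Gaussian, set $\hat h'=(1-\sin^4\pi\xi_1)\hat h$. This defines a kernel, which is not a shift of $h$ because $|\hat h'|\neq|\hat h|$. The function

$$c|\xi|^{-\alpha}|\hat b|^2\big(|\hat h|^2-|\hat h'|^2\big)$$

is nonnegative and rapidly decreasing, and it is bounded because $\alpha<4$. Add its periodization to the spectral density of $\varepsilon$ to define $\varepsilon'$. The two measurement fields are then centered Gaussian with the same covariance. ∎

**Proof of Theorem 2, assuming Theorem 3.** Let $f\ne0$ be smooth and Hermitian, with compact support avoiding $0$. For large $s$, $\Sigma_sf\in\mathcal D$. By (4) and (A2), $Y(\Sigma_sf)$ has the law of $Z(\hat h(\cdot/s)f)$ plus independent noise of variance $O(s^{-\alpha})$. Consequently, as $s\to\infty$,

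$$\operatorname{Var}Y(f(s\,\cdot))\sim s^{\alpha-2}\|f\|^2,\qquad Y(\Sigma_sf)\to Z(f)\ \text{ in law}.$$

The measurement law thus determines $\alpha$, $c$ and, by density, the law of $Z$.

Equation (4) now gives $\Psi(\hat hf)=\Psi(\hat h'f)$ for $f\in\mathcal D$. By continuity, this holds for all $f\in\mathcal F_{\mathbb R}$ supported in $\{|\xi|\le\rho\}$. On a smaller disc $\hat h$ has no zero, so $m=\hat h'/\hat h$ satisfies the hypothesis of Theorem 3. If $Z$ is not a Gaussian texture, we get $\hat h'=e_v\hat h$.

By stationarity, the noiseless measurements then have the same law. Hence $\nabla\varepsilon$ and $\nabla\varepsilon'$ have the same covariance. Since $d_1\ne0$ almost everywhere, the two noise spectra agree. ∎

**Proof of Theorem 3.** Let $\mathbb D$ be a closed disc centered at $0$ on which the hypothesis holds and $PQ$ has no zero. Let $\mathcal F_{\mathbb D}$ consist of the $f\in\mathcal F_{\mathbb R}$ supported in $\mathbb D$.

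Note that $\Psi$ cannot equal $1$ on all of $\mathcal F_{\mathbb D}$. Otherwise scaling and density would give $\Psi\equiv1$. Each $Z(f)$ would then be Gaussian with variance $\|f\|^2$, and $Z$ would be a Gaussian texture by Lemma 3.

*Step 1: infinitesimal symmetries.* For $0<\lambda\le1$ and $f\in\mathcal F_{\mathbb D}$, we have $\Sigma_\lambda^{-1}f\in\mathcal F_{\mathbb D}$ and $m(\lambda\,\cdot)f=\Sigma_\lambda(m\,\Sigma_\lambda^{-1}f)$. Therefore

$$\Psi(m(\lambda\,\cdot)f)=\Psi(f).\tag{8}$$

Write $D\Psi(f)[\psi f]=\int\psi J_f\,d\xi$, where $J_f\in L^1$ vanishes wherever $f$ does. Differentiate (8) in $\lambda$, then replace $f$ by $f/m(\lambda\,\cdot)$. For $0<\lambda<1$ and $f\in\mathcal F_{\mathbb D}$, this gives

$$\int\frac{\partial_\lambda[m(\lambda\xi)]}{m(\lambda\xi)}\,J_f(\xi)\,d\xi=0.\tag{9}$$

For complex $\lambda$, we read $m(\lambda\xi)$ as the meromorphic function $e^{-t\lambda^2|\xi|^2}P(\lambda\xi)/Q(\lambda\xi)$. Put $u_\theta=(\cos\theta,\sin\theta)$, with $\theta$ taken modulo $2\pi$.

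*Step 2: the case without zeros or poles.* Suppose that $\lambda\mapsto m(\lambda u_\theta)$ has no zero or pole for infinitely many $\theta$. Along each such direction, $P$ and $Q$ are entire of exponential type with the same zeros and multiplicities. By Hadamard's factorization, $\log(P/Q)$ is affine along that direction. Its homogeneous Taylor terms of degree at least two vanish on infinitely many lines, so they vanish identically. By Hermitian symmetry,

$$m=Ae^{-t|\xi|^2}e_v,\qquad A>0,\quad v\in\mathbb R^2.$$

Letting $\lambda\to0$ in (8) gives $\Psi(Af)=\Psi(f)$. If $A\neq1$, iterating $A$ or $A^{-1}$ yields $\Psi(f)=\Psi(0)=1$ on $\mathcal F_{\mathbb D}$. If $A=1$ and $t\ne0$, stationarity and iteration yield $\Psi(f)=\Psi(e^{-n|t||\xi|^2}f)\to1$. Both are excluded, so $m=e_v$.

From now on, suppose that there is a zero or a pole in all but finitely many directions. We derive a contradiction.

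*Step 3: a step function.* For an open disc $\Delta\subset\mathbb C$, let $F_\Delta$ be the closed set of angles $\theta$ such that $(PQ)(\lambda u_\theta)=0$ for some $\lambda\in\partial\Delta$. For each $\theta$ these zeros are countable. By Fubini's theorem, $F_\Delta$ is null for every center and almost every radius. The topology of $\mathbb C$ therefore has a countable base of discs with $F_\Delta$ null.

Choose a direction outside all these null sets that has a zero or a pole of $m$. Choose a disc $\Delta$ of the base containing exactly one such point. Counting multiplicities, define

$$\nu(\xi)=\#\{\text{zeros of }\lambda\mapsto m(\lambda\xi)\text{ in }\Delta\}-\#\{\text{poles in }\Delta\},\qquad\sigma(\theta)=\nu(u_\theta).$$

Since $(PQ)(0)\ne0$, the function $\nu$ vanishes near $0$, and Jensen's formula shows that it is locally bounded. By the argument principle, $\sigma$ is locally constant outside $F_\Delta$. By our choice of $\Delta$, it is nonzero on an interval.

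The set $F_\Delta$ is the projection of the zero set of $|(PQ)(\lambda u_\theta)|^2$ on the torus $\partial\Delta\times S^1$. By Łojasiewicz's theorem, that zero set has finitely many components. Each projects onto a connected null set, which is a point. Thus $F_\Delta$ is finite, and $\sigma$ is a nonzero step function.

*Step 4: residues.* Fix $a>0$. Let $\Gamma$ be the union of the circle $\partial(a\Delta)$ and a segment joining $1/2$ to a non-real point of that circle. Each ray from $0$ in $\mathbb C$ meets $\Gamma$ in at most three points. The closed set

$$E=\{\xi\in\mathbb R^2:(PQ)(\lambda\xi)=0\text{ for some }\lambda\in\Gamma\}$$

therefore meets each ray of $\mathbb R^2$ in a countable set, and so it is null. Outside $E$, the function $\nu(a\,\cdot)$ is locally constant. In particular, $\nu$ is measurable.

Take $f\in\mathcal F_{\mathbb D}$ supported in a compact set $S$ disjoint from $E\cup(-E)$. By compactness, $(PQ)(\lambda\xi)$ is bounded away from zero for $\xi\in S$ and $\lambda$ in a connected open neighbourhood of $\Gamma$. The left side of (9) is holomorphic on that neighbourhood. It vanishes on a real interval around $1/2$, hence identically. Integrating over $\partial(a\Delta)$ and using the argument principle gives

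$$D\Psi(f)[\nu(a\,\cdot)f]=0.$$

Such $f$ are dense in $\mathcal F_{\mathbb D}$, and $\nu(a\,\cdot)$ is bounded on $\mathbb D$. The identity thus holds for all $f\in\mathcal F_{\mathbb D}$ and all $a>0$.

If $U$ is a scaling or a rotation, (A2) gives $D\Psi(Uf)[Ug]=D\Psi(f)[g]$. Any bounded support can be scaled into $\mathbb D$. Hence, for every compactly supported $f\in\mathcal F_{\mathbb R}$, every $a>0$ and every rotation $R$,

$$\int\nu(aR\xi)\,J_f(\xi)\,d\xi=0.\tag{10}$$

*Step 5: jumps.* Let $f\in\mathcal F_{\mathbb R}$ have compact support avoiding $0$. For $n\in\mathbb Z$, set

$$\nu_n(r)=\int_0^{2\pi}\nu(ru_\theta)e^{-in\theta}d\theta,\qquad J_{f,n}(r)=\int_0^{2\pi}J_f(ru_\theta)e^{in\theta}d\theta.$$

Taking Fourier coefficients of (10) in the angle of $R$ gives

$$\int_0^\infty\nu_n(ar)\,J_{f,n}(r)\,r\,dr=0,\qquad a>0.$$

In logarithmic coordinates, this is the convolution of $\tau\mapsto\nu_n(e^\tau)$ with $\tau\mapsto e^{-2\tau}J_{f,n}(e^{-\tau})$. Both are locally integrable, with supports bounded below. By Titchmarsh's theorem, $\nu_n$ or $J_{f,n}$ vanishes almost everywhere.

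For $\theta\notin F_\Delta$, we have $\nu(ru_\theta)=\sigma(\theta)$ when $r$ is close to $1$. By dominated convergence, $\nu_n$ is continuous at $1$. It follows that

$$\nu_n(1)\,J_{f,n}=0\quad\text{a.e., for every }n.\tag{11}$$

If $\sigma$ is almost everywhere constant, then $\nu_0(1)\ne0$, so $D\Psi(f)[f]=\int J_f=0$. Applying this to all multiples of $f$ gives $\Psi(f)=1$. By density $\Psi\equiv1$, which is excluded.

Thus $\sigma$ has nonzero jumps $a_0,\dots,a_q$ at distinct angles $\theta_0,\dots,\theta_q$. Integration by parts gives $\sum_ja_je^{-in\theta_j}=in\,\nu_n(1)$. By (11), for almost every $r$, all Fourier coefficients of $\theta\mapsto\sum_ja_jJ_f(ru_{\theta+\theta_j})$ vanish. Normalize so that $a_0=1$, and let $R_j$ be the rotation by $\theta_j-\theta_0$. Then

$$\sum_ja_jJ_f(R_j\xi)=0\quad\text{a.e.}$$

Integrating against $e_x$ gives $D\Psi(f)[\psi_xf]=0$, with $\psi_x=\sum_ja_je_{R_jx}$. The $a_j$ and $R_j$ do not depend on $f$, so this extends by density to all $f\in\mathcal F_{\mathbb R}$.

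*Step 6: phase invariance.* Apply Lemma 2 with $W=1$, $\kappa=1$ and $g=i\vartheta f$, where $\vartheta$ is any phase. By Lemma 1(a), the right side of (6) vanishes. Hence $D\Psi(f)[i\vartheta f]=0$ for all $f\in\mathcal F_{\mathbb R}$, and $\Psi(e^{i\tau\vartheta}f)$ is constant in $\tau$. Since $\|e^{i\vartheta}f\|=\|f\|$, the variables $Z(e^{i\vartheta}f)$ and $Z(f)$ have the same characteristic function. By Lemma 3, $Z$ is a Gaussian texture, a contradiction. ∎

**Proof of Theorem 4.** 1) By (4) and invariance under $\Sigma_2$,

$$K(Y(p_j))=\Psi\big(\hat h\,\hat h'(\cdot/2)f_j\big),\qquad K(Y(q_j))=\Psi\big(2^{(\alpha-\alpha')/2}\,\hat h(\cdot/2)\,\hat h'f_j\big).$$

If $\alpha'=\alpha$ and $h'$ is a shift of $h$, these agree by stationarity.

Conversely, suppose that they agree for all $j$, and put $w=\hat h'/\hat h$. By density, Theorem 3 applies to

$$m(\xi)=2^{(\alpha-\alpha')/2}\,w(\xi)/w(\xi/2),$$

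so $m=e_v$. Evaluating at $0$ gives $\alpha'=\alpha$. For $k\geq1$, the Taylor term of degree $k$ of $\log m$ is $1-2^{-k}$ times that of $\log w$. Thus $w=e_{2v}$ near $0$, and $\hat h'=e_{2v}\hat h$ everywhere by analyticity.

2) The loss $\mathcal L$ is continuous on the compact set $\Theta_M$. Since kernels are centered, $(h,\alpha)$ is its only zero there. It suffices to prove that $\mathcal L_{n,N}\to\mathcal L$ uniformly. The series (5) is dominated, so we can treat each term separately.

The taps (3) of $p_j$ and $q_j$ depend continuously on $(h',\alpha')$ in $\ell^1$. Indeed, convergence in $\Theta_M$ implies locally uniform convergence of all derivatives of $\hat h'$. The taps therefore range over a compact subset of $\ell^1$.

Let $W_a$ be the output of taps $a$ on the padded data, and let $\operatorname{rms}$ denote the empirical root mean square. Young's inequality gives

$$\operatorname{rms}(W_a-W_{a'})\le\|a-a'\|_1\operatorname{rms}(\nabla y).$$

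Thus $\operatorname{rms}(W_a)$ and the empirical mean of $e^{iW_a}$ are Lipschitz in $a$, with constant $\operatorname{rms}(\nabla y)$. The analogous bound holds for their population versions. By a finite covering, it is enough to prove convergence of $\operatorname{rms}(\nabla y)$, and of these two statistics for each finitely supported rational $a$.

For such $a$, padding affects only a boundary layer of fixed width. The per-image averages of $e^{iW_a}$, $W_a^2$ and $|\nabla y|^2$ are i.i.d. across images, and their means tend to the population values. They are uniformly integrable in $n$, being dominated by averages of identically distributed integrable variables. The weak law of large numbers gives convergence in probability as $n,N\to\infty$.

Finally, let $Z$ be ergodic and $N=1$. The action $T_x$ has no eigenfunction with nonzero frequency, since its scalings would form an uncountable orthogonal family in a separable space. If $V$ is a $\mathbb Z^2$-invariant square-integrable function of $Z$, the Fourier coefficients of $x\mapsto T_xV$ are eigenfunctions, so $V$ is constant. Hence $Z$ is ergodic under $\mathbb Z^2$.

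The noise is Gaussian with a spectral density, so it is mixing, and $\nabla y$ is ergodic. The pointwise ergodic theorem on the squares $\Lambda_n$ gives almost sure convergence of the unpadded averages. It also shows that the sum of $|\nabla y|^2$ over a boundary layer of fixed width is $o(n^2)$, so padding does not change the limits. ∎
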